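# Direct Nash Optimization at the Minimax Rate: The Cost of Prompts, Responses and Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Nash Optimization (DNO; Rosset et al., 2024) post-trains a language model by repeatedly regressing onto a soft policy iteration target. Its main theorem implies an expected total variation error of $O(R_{\max}\sqrt{\mathfrak C_t d/N})$ per iteration. Here $N$ is the batch size, $d$ is the log-size of the policy class, $R_{\max}$ bounds all log-ratios, and $\mathfrak C_t$ measures coverage of both the target and the learned policy. We show that the same data and objective, with a suitable tie-breaking rule, give error $O(Cd/N)$. This needs no boundedness assumption, and $C$ measures coverage of the target alone. More generally, we determine the minimax error up to absolute constants with $N$ prompts, $K$ response pairs per prompt and label noise $\sigma$. We then analyze the full run. Small total variation errors do not imply convergence, even with three responses. With a change of sampling distribution, however, one set of $\widetilde O(d/\varepsilon)$ prompts suffices to reach an $\varepsilon$-approximate equilibrium, and this number is optimal up to logarithms.

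## 1 Introduction

Large language models are commonly aligned from pairwise comparisons, which need not agree with any scalar reward. A natural remedy is to treat the preference as the payoff of a symmetric zero-sum game and to seek its Nash equilibrium by self-play (Munos et al., 2023; Swamy et al., 2024). DNO makes this approach scalable by replacing each exact self-play update with a regression on a batch of data.

Rosset et al. (2024) bound the error of that regression, and their theorem leaves three issues open. Win rates are controlled by total variation, where the theorem gives only the rate $N^{-1/2}$. Its constants involve the learned policy and a bound on every log-ratio in the class. Finally, it concerns one iteration with exact labels, and the passage to the equilibrium is not proved.

We address these issues with four ingredients.

1. We measure regression residuals relative to the noise level. With exact labels, this bounds the probability that a residual is nonzero, which is stronger than a bound on its second moment.
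2. Regression on differences cannot detect a policy that moves mass to unsampled responses. We exclude such policies by a label-free comparison among the policies that fit the data.
3. We count prompts and responses separately. The cost of coverage can then be paid entirely in responses.
4. We propagate residuals across iterations in place of total variation errors.

Write $d\asymp\log(|\Pi|/\delta)$ and $B=\min\{1,2/\eta\}$, where $\eta$ is the DNO step parameter. In the original setting of exact labels and one pair per prompt, the guarantees compare as follows.

| | Rosset et al. (2024) | This paper |
|---|---|---|
| Mean TV error | $R_{\max}\sqrt{\mathfrak C_t d/N}$ | $BCd/N$ |
| Mean squared TV error | $R_{\max}^2\mathfrak C_t d/N$ | $B^2Cd/N$ |
| Policies to be covered | target and learned policy | target |
| Log-ratios assumed bounded | yes | no |
| Matching lower bound | none given | both metrics |

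In this setting our output is itself a maximizer of the DNO objective, so it also keeps any guarantee of the original update. Theorems 1 and 2 give the upper and lower bounds for general $K$ and $\sigma$. Theorem 3 gives the guarantee for the final policy.

## 2 Preliminaries

Prompts $x$ are drawn from $\rho$, and responses lie in a finite set $\mathcal Y$. The class $\Pi$ is finite. Its members and the initial policy $\pi_1$ have full support. We write $\operatorname{osc}(g)=\max_y g(y)-\min_y g(y)$, and $\lesssim$ hides absolute constants only.

### 2.1 RLHF with General Preferences

A preference function takes values in $[0,1]$ and satisfies $\mathcal P(y\succ y'\mid x)+\mathcal P(y'\succ y\mid x)=1$. Let $\mathcal P(\pi\succ\pi')$ be its mean under $x\sim\rho$, $y\sim\pi(\cdot\mid x)$ and $y'\sim\pi'(\cdot\mid x)$. We measure exploitability by
$$\mathrm{Gap}_C(\bar\pi)=\sup_{\pi\le C\pi_1}\mathcal P(\pi\succ\bar\pi)-\tfrac12 .$$
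The supremum includes policies outside $\Pi$. For uniform $\pi_1$ and $C=|\mathcal Y|$, it includes every policy.

### 2.2 DNO and Its Guarantee

At iteration $t$, the reward and the target are
$$r_t(x,y)=\mathbb E_{y'\sim\pi_t(\cdot\mid x)}\mathcal P(y\succ y'\mid x),\qquad \pi^\star_{t+1}(y\mid x)\propto\pi_t(y\mid x)\,e^{r_t(x,y)/\eta}.\tag{1}$$
A policy $\pi$ predicts the reward difference between $y$ and $y'$ by
$$\Delta_{\pi,t}(x,y,y')=\eta\log\frac{\pi(y\mid x)}{\pi_t(y\mid x)}-\eta\log\frac{\pi(y'\mid x)}{\pi_t(y'\mid x)} .$$
DNO draws $N$ triples from $\rho\times\mu_{1,t}\times\mu_{2,t}$. It minimizes the cross-entropy between the sigmoids of $r_t(x,y)-r_t(x,y')$ and $\Delta_{\pi,t}(x,y,y')$. When $\pi^\star_{t+1}\in\Pi$, its solutions are exactly the policies that predict all $N$ differences without error.

For $p\in\{1,2\}$, define
$$\mathrm{Err}_p(\pi)=\mathbb E_{x\sim\rho}\big[\mathrm{TV}\big(\pi(\cdot\mid x),\pi^\star_{t+1}(\cdot\mid x)\big)^p\big].$$
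Theorem 1 of Rosset et al. (2024) states that $\mathrm{Err}_2(\pi_{t+1})\lesssim\mathfrak C_tR_{\max}^2\log(|\Pi|/\delta)/N$. It assumes realizability and $|\log(\pi/\pi_t)|\le R_{\max}$ throughout $\Pi$. The coefficient $\mathfrak C_t$ is the mean squared residual under $\pi^\star_{t+1}\times\pi_{t+1}$ divided by that under $\mu_{1,t}\times\mu_{2,t}$.

### 2.3 Batches with Several Responses and Noisy Labels

We allow $K$ independent pairs per prompt, and labels with $\sigma$-sub-Gaussian noise. The original setting is $K=1$, $\sigma=0$.

Binary feedback is also covered. Compare each of $y$ and $y'$ once with its own fresh opponent from $\pi_t$, and subtract the two outcomes. The resulting label is unbiased and lies in $[-1,1]$, so we may take $\sigma=1$.

## 3 Direct Nash Optimization with Minimax Selection

> **Algorithm 1.**
> **Input:** $\pi_1,\Pi,\eta,T,\sigma$, a confidence parameter $d$, an exponent $p\in\{1,2\}$, and $\lambda\in\{0,1\}$. Put $L=1+2\lambda$ and $\pi_0=\pi_1$.
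>
> For $t=1,\dots,T$:
>
> 1. **Sample.** For each prompt $x_i$, $i\le N$, draw $K$ pairs $(y_{ik},y'_{ik})\sim\mu_{1,t}\times\mu_{2,t}$. Obtain labels $z_{ik}$ with mean $q_t(x_i,y_{ik})-q_t(x_i,y'_{ik})$, where $q_t=r_t+\lambda(r_t-r_{t-1})$.
> 2. **Restrict.** Let $\mathcal T_t=\{\pi\in\Pi:\operatorname{osc}\log(\pi/\pi_t)\le L/\eta\text{ at every }x\}$.
> 3. **Regress.** With $\widehat{\mathcal L}(\pi)=\sum_{i,k}(\Delta_{\pi,t}(x_i,y_{ik},y'_{ik})-z_{ik})^2$, let
> $$\mathcal V_t=\{\pi\in\mathcal T_t:\widehat{\mathcal L}(\pi)\le\min\nolimits_{\mathcal T_t}\widehat{\mathcal L}+4\sigma^2d\}.$$
> 4. **Select.** Take $\pi_{t+1}\in\arg\min_{\pi\in\mathcal V_t}\max_{\pi'\in\mathcal V_t}\widehat S(\pi,\pi')$, where
> $$\widehat S(\pi,\pi')=\frac1N\sum_{i=1}^N\Big(1-\frac{\pi(y'_{i1}\mid x_i)}{\pi'(y'_{i1}\mid x_i)}\Big)_+^p .$$
>
> **Return** the uniform mixture $\bar\pi$ of $\pi_{1+\lambda},\dots,\pi_{T+\lambda}$.

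In this section $\lambda=0$. The optimistic option $\lambda=1$ is used in Section 4, and its target is (1) with $q_t$ in place of $r_t$.

### 3.1 Derivation of Algorithm 1

**What the regression determines.** Suppose $\pi$ predicts reward differences correctly on most sampled responses. Then $\pi$ is proportional to $\pi^\star_{t+1}$ on those responses. The factor depends on the prompt and is invisible to the loss. It can be tiny, because $\pi$ may place its remaining mass on responses that are never sampled.

**What the selection adds.** The factor cannot be much larger than one, since the covered responses already carry almost all of the target's mass. Among policies that fit the data, the target therefore gives nearly the largest probability to typical responses. The statistic $\widehat S(\pi,\pi')$ measures how far $\pi$ falls short of $\pi'$ in this respect. Taking the positive part prevents a surplus on one prompt from hiding a deficit on another.

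**Why ties matter.** Take one prompt, two responses and $\mathcal P\equiv\frac12$. Let $\mu_{1,t}=\mu_{2,t}=\pi_t$ put mass $w=1/(1+e^{1/\eta})$ on the first response, and let $\Pi$ consist of $\pi_t$ and the uniform policy. The target is $\pi_t$, so it is perfectly covered. Yet with probability at least $1-2Nw$ the first response never appears. The uniform policy then solves the DNO objective, with error $\frac12-w$. For small $\eta$, arbitrary tie-breaking thus needs $\Omega(e^{1/\eta})$ samples to reach a fixed small error, whereas Algorithm 1 needs $O(1)$.

### 3.2 Theoretical Analysis

**Theorem 1 (informal).** *Fix an iteration with fresh prompts. Suppose $\pi^\star_{t+1}\in\Pi$ and $\pi^\star_{t+1}\le C\mu_{1,t}$. Let $d=\log(5|\Pi|/\delta)$ and $B=\min\{1,2/\eta\}$. With probability at least $1-\delta$,*
$$\mathrm{Err}_p(\pi_{t+1})\lesssim B^p\,\frac dN\Big(1+\frac CK\Big)+\Big(\frac{\sigma^2Cd}{\eta^2NK}\Big)^{p/2}.$$

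The formal version is Theorem 6 in Appendix A. It also allows part of the target to be uncovered, at an additive cost proportional to the uncovered mass. Nothing is assumed about $\mu_{2,t}$.

The three terms account for unseen prompts, unseen responses and label noise. Once $K\ge C$, coverage no longer multiplies the number of prompts in the first two terms. The fast rate also survives binary feedback. For $\eta\le1$, we reach $\mathrm{Err}_1\le\varepsilon$ with $O(d/\varepsilon)$ prompts and $O(Cd/(\eta^2\varepsilon^2))$ comparisons.

**On-policy sampling.** Symmetry gives $\mathbb E_{y\sim\pi_t}r_t(x,y)=\frac12$. By Jensen's inequality, the normalizer in (1) is at least $e^{1/(2\eta)}$, so $\pi^\star_{t+1}\le e^{1/(2\eta)}\pi_t$. Hence $\mu_{1,t}=\pi_t$ always admits $C=e^{1/(2\eta)}$. Every term of Theorem 1 is necessary over this whole range of $C$.

**Theorem 2 (lower bound).** *Let $\eta>0$, $\sigma\ge0$, $p\in\{1,2\}$ and $1\le C\le e^{1/(2\eta)}$, and let $N,K,m\ge1$ be integers. There are $\rho$, $\pi_t$, a class with $|\Pi|=2^m$, and a family of preference functions with the following properties. Every member has $\pi^\star_{t+1}\in\Pi$ and $\pi^\star_{t+1}\le4C\pi_t$. With $\mu_{1,t}=\mu_{2,t}=\pi_t$ and $\mathcal N(0,\sigma^2)$ label noise, every estimator $\hat\pi$, proper or not, satisfies*
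$$\mathrm{Err}_p(\hat\pi)\gtrsim\min\Big\{B^p,\ B^p\,\frac mN\Big(1+\frac CK\Big)+\Big(\frac{\sigma^2Cm}{\eta^2NK}\Big)^{p/2}\Big\}$$
*with probability at least $1/11$ on some member. If $C\le e^{1/(4\eta)}$, the same bound holds with $\sigma=1$ for the binary feedback of Section 2.3.*

Algorithm 1 always has $\mathrm{Err}_p\le B^p$, so the two theorems match up to absolute constants at fixed confidence. In particular, the minimax total variation error of one on-policy iteration in the original setting is
$$\Theta\Big(\min\{1,\eta^{-1}\}\cdot\min\Big\{1,\ \frac{e^{1/(2\eta)}\log|\Pi|}{N}\Big\}\Big).$$

**Monotonic improvement.** We have $\mathcal P(\pi_{t+1}\succ\pi_t)\ge\mathcal P(\pi^\star_{t+1}\succ\pi_t)-\mathrm{Err}_1(\pi_{t+1})$. With exact labels, the improvement of the ideal update is therefore retained up to $O(BCd/N)$.

## 4 From One Iteration to the Equilibrium

We now draw one response of each pair from the initial policy, as in the hybrid sampling of Gao et al. (2024). The prompts are drawn only once.

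**Theorem 3 (convergence).** *Let $\eta\ge1$, $\pi_1\in\Pi$, $\mu_{1,t}=\pi_1$, $\mu_{2,t}=\pi_t$ and $d=\log(3T|\Pi|^3/\delta)$. Use the same $N$ i.i.d. prompts in all iterations, with fresh responses and labels. Suppose that realizability and sub-Gaussian noise (Assumptions 1 and 2) hold at each iteration. With probability at least $1-\delta$, for all $C\ge1$,*
$$\mathrm{Gap}_C(\bar\pi)\le\mathrm{Opt}_\lambda+O\Big(\frac dN\Big(1+\frac CK\Big)+\sigma\sqrt{\frac{Cd}{NK}}\Big),$$
*where*
$$\mathrm{Opt}_0=\frac{\eta\log C}{T}+\frac1{8\eta},\qquad\mathrm{Opt}_1=\frac{\eta\log C+1}{T}.$$
*This holds for any choice of $\pi_{t+1}\in\mathcal V_t$, including the least-squares minimizer.*

The case $\lambda=0$ uses the realizability assumption of DNO. The case $\lambda=1$ needs the optimistic targets to be realizable instead. Its labels can be formed from four binary comparisons, with $\sigma=3$.

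To reach gap $\varepsilon$, take $N\asymp d/\varepsilon$ and $K\asymp C(1+\sigma^2/\varepsilon)$. For $\lambda=0$, use $\eta\asymp1/\varepsilon$ and $T\asymp\log(eC)/\varepsilon^2$. For $\lambda=1$, use $\eta=1$ and $T\asymp\log(eC)/\varepsilon$, for a total of $\widetilde O(Cd(\varepsilon^{-2}+\sigma^2\varepsilon^{-3}))$ labels. In both cases the number of prompts is nearly optimal.

**Proposition 4.** *For $m\le4N$, there are $\rho$, $\pi_1$, a class with $|\Pi|=(12T+1)^m$, and a family of games on which Algorithm 1 satisfies Assumption 1 for all $t\le T$. Any procedure that queries preferences only at $N$ prompts sampled from $\rho$ has expected $\mathrm{Gap}_2$ at least $3m/(64N)$ on one of these games.*

Rosset et al. (2024) expected the total variation errors to enter the exact convergence bound additively. This is false, which is why Theorem 3 needs a separate argument.

**Proposition 5.** *Let $\ell\ge8$, $\eta\ge1$ and $T\ge10^5\eta\ell^2$. There are a game with one prompt and three responses, and policies $\pi_1=(\frac12,\frac14,\frac14),\pi_2,\dots,\pi_{T+1}$, with the following properties for the targets (1).*

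1. *$\mathrm{TV}(\pi_{t+1},\pi^\star_{t+1})\le3e^{-\ell}$ for every $t\le T$.*
2. *With probability at least $1-2NTe^{-\ell}$, every $\pi_{t+1}$ exactly fits its on-policy batch of $N$ exact labels.*
3. *Some response beats the uniform mixture of $\pi_{1:T}$ with probability at least $0.94$.*

For example, let $\eta=\sqrt T$ and $\ell=\log(NT^3)$, with $N$ polynomial in $T$. The sum of all total variation errors tends to zero, and exact updates would have gap $O(T^{-1/2})$. The actual gap stays at least $0.44$.

## 5 Related Work

We group earlier results by the quantity they control.

**Self-play with exact updates:** SPO (Swamy et al., 2024) and SPPO (Wu et al., 2024) have $O(T^{-1/2})$ guarantees. ONPO (Zhang et al., 2025) obtains $O(1/T)$ through optimism (Rakhlin and Sridharan, 2013). The terms $\mathrm{Opt}_\lambda$ in Theorem 3 are these known rates, and our telescoping for $\lambda=1$ follows Malitsky and Tam (2020). The new parts are the statistical term and the reuse of prompts.

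**Regression-based policy optimization:** After DNO, the closest work is REBEL (Gao et al., 2024). We take from it the squared loss on differences, hybrid sampling, and the view of an inexact step as an exact step for a perturbed reward. Its guarantee has the form $O(T^{-1/2}+\sqrt{C\epsilon_{\rm reg}})$, where $\epsilon_{\rm reg}$ is the mean squared regression error. With fresh batches and $\epsilon_{\rm reg}\asymp d/N$, this amounts to order $Cd/\varepsilon^4$ prompts and labels. That reduction tolerates misspecification, which we do not treat. Lee et al. (2026) and Cao et al. (2026) study several responses per prompt, for reward learning and off-policy policy gradients respectively.

**KL-regularized bandits:** One DNO iteration is a KL-regularized bandit problem with reference $\pi_t$. At unit noise, Zhao et al. (2025) prove a $1/N$ rate for the regularized objective, which yields $N^{-1/2}$ in total variation. Their upper bound uses a class-dependent single-policy coefficient, while their lower bound uses the density ratio. Ji et al. (2026) treat the tabular problem. These works control KL divergence, which our theorems do not. In total variation, our upper and lower bounds use the same coefficient, hold for general finite classes, and resolve the dependence on $K$ and $\sigma$.

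**Regularized games and exploration:** Wu et al. (2025) and Zhang et al. (2026) obtain fast rates for regularized games from a realizable class of payoff functions. Theorem 3 concerns the unregularized gap and uses only a policy class. Nan et al. (2026) show that iterative Nash learning can need a number of samples exponential in the inverse regularization, and they add exploration to avoid this. Huang et al. (2026) study loss of coverage during policy optimization. Proposition 5 is in the same spirit, and is aimed at the propagation of total variation errors.

**Statistical tools:** Lemma 1 uses the exponential-moment method for likelihood estimators (Zhang, 2006), which at zero noise becomes the Occam argument (Blumer et al., 1987). The selection step is inspired by minimum-distance estimation (Devroye and Lugosi, 2001) and version-space pessimism (Xie et al., 2021). The uncovered mass in Theorem 6 is the coverage profile of Chen et al. (2025). Theorem 2 uses Assouad's method (Tsybakov, 2009).

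## 6 Conclusion

We have determined the minimax total variation error of a DNO iteration. In the original setting, a tie-breaking rule gives the rate $1/N$, requires coverage of the target only, and makes the boundedness assumption unnecessary. The same residual bounds give convergence to equilibrium from a nearly optimal number of prompts.

The results are statistical. The restriction step checks every prompt, the selection step is a min-max over the class, and we do not claim that either is efficient for neural policies. Theorem 2 does not cover adaptively chosen responses. We also do not know whether the total number of labels in Theorem 3 is optimal.

# Appendix

## A Detailed Proofs for One Iteration

Fix $t$ and either value of $\lambda$. Abbreviate $\mu_j=\mu_{j,t}$ and $\pi^\star=\pi^\star_{t+1}\propto\pi_te^{q_t/\eta}$. Put $s=\sigma/\eta$ and $B=\min\{1,2L/\eta\}$.

**Definition 1 (Residuals).** For a policy $\pi$, let $f_\pi=\log(\pi/\pi^\star)$ and
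$$D_\pi(x,y,y')=f_\pi(x,y)-f_\pi(x,y'),\qquad\psi_\pi=\min\{1,D_\pi^2/s^2\},\qquad e_\pi(x)=\mathbb E_{\mu_1\times\mu_2}[\psi_\pi\mid x].$$
When $s=0$, set $\psi_\pi=\mathbf 1\{D_\pi\ne0\}$. Note that $\eta D_\pi=\Delta_{\pi,t}-(q_t(x,y)-q_t(x,y'))$.

**Definition 2 (Uncovered mass).** $\mathrm{Unc}(C)=\Pr_{x\sim\rho,\,y\sim\pi^\star}[\pi^\star(y\mid x)>C\mu_1(y\mid x)]$.

**Assumption 1 (Realizability).** $\pi^\star_{t+1}\in\Pi$ almost surely.

**Assumption 2 (Labels).** Given the past and the prompts, the pairs are independent draws from $\mu_1\times\mu_2$. Given also the pairs, the errors $\xi_{ik}=z_{ik}-q_t(x_i,y_{ik})+q_t(x_i,y'_{ik})$ are independent, and $\mathbb Ee^{a\xi_{ik}}\le e^{a^2\sigma^2/2}$ for all real $a$.

Since $\operatorname{osc}(q_t)\le L$, Assumption 1 gives $\pi^\star\in\mathcal T_t$. The log-ratio of two distributions is somewhere nonnegative and somewhere nonpositive, so its absolute value is at most its oscillation. Thus, for $\pi,\pi'\in\mathcal T_t$,
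$$|D_\pi|\le2L/\eta,\qquad(1-\pi/\pi')_+\le B,\qquad\pi\le e^{L/\eta}\pi_t.\tag{2}$$

We also use a Chernoff bound. Let $\bar U$ be the average of $N$ i.i.d. copies of $U\in[0,M]$. Each of
$$\mathbb EU\le2\bar U+2Md/N,\qquad\bar U\le2\,\mathbb EU+Md/N\tag{3}$$
holds with probability at least $1-e^{-d}$. This follows from Markov's inequality and $\mathbb Ee^{\pm U/M}\le\exp((e^{\pm1}-1)\mathbb EU/M)$.

**Theorem 6 (Formal version of Theorem 1).** *Suppose Assumptions 1 and 2 hold, the prompts are i.i.d. from $\rho$ and independent of the past, and $d=\log(5|\Pi|/\delta)$. With probability at least $1-\delta$, for all $C\ge1$,*
$$\mathrm{Err}_p(\pi_{t+1})\le10B^p\,\mathrm{Unc}(C)+400B^p\frac dN\Big(1+\frac CK\Big)+400\Big(\frac{\sigma^2Cd}{\eta^2NK}\Big)^{p/2}.$$

### Proof of Theorem 6

The proof has four steps. The first two are used again for Theorem 3.

**Step 1: From the regression loss to truncated residuals.**

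**Lemma 1.** *Condition on the past and the prompts. With probability at least $1-2|\Pi|e^{-d}$, we have $\pi^\star\in\mathcal V_t$, and every $\pi\in\mathcal V_t$ satisfies $K\sum_ie_\pi(x_i)\le18d$.*

*Proof.* Suppose $\sigma>0$. For $\pi\in\mathcal T_t$, put
$$G_\pi=\frac{\widehat{\mathcal L}(\pi)-\widehat{\mathcal L}(\pi^\star)}{4\sigma^2}=\sum_{i,k}\frac{\eta^2D_{ik}^2-2\eta D_{ik}\xi_{ik}}{4\sigma^2},\qquad D_{ik}=D_\pi(x_i,y_{ik},y'_{ik}).$$
Integrating over the noise gives $\mathbb E[e^{-G_\pi}\mid\text{pairs}]\le\prod_{i,k}e^{-D_{ik}^2/(8s^2)}$. For $u\ge0$ we have $e^{-u/8}\le1-\min\{1,u\}/9$. Integrating over the pairs therefore gives
$$\mathbb Ee^{-G_\pi}\le\exp\Big(-\frac K9\sum_ie_\pi(x_i)\Big)\le1 .$$
By Markov's inequality, $\Pr[G_\pi<-d]\le e^{-d}$. If this event occurs for no $\pi$, then $\pi^\star\in\mathcal V_t$.

Next, $\pi\in\mathcal V_t$ implies $G_\pi\le d$. When $K\sum_ie_\pi(x_i)>18d$, this has probability at most $e^{d}e^{-2d}$. A union bound completes the case $\sigma>0$.

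If $\sigma=0$, then $\pi^\star$ has zero loss, and $\Pr[\pi\in\mathcal V_t]=\prod_i(1-e_\pi(x_i))^K\le\exp(-K\sum_ie_\pi(x_i))$. The same union bound applies. ∎

Apply the first inequality of (3) to $U=\min\{1,Ke_\pi(x)\}$ for each $\pi\in\mathcal T_t$. Outside a further event of probability $|\Pi|e^{-d}$, every $\pi\in\mathcal V_t$ satisfies
$$\mathbb E_{x\sim\rho}\min\{1,Ke_\pi(x)\}\le\epsilon_N:=38d/N.\tag{4}$$

**Step 2: Change of measure.**

**Lemma 2.** *Suppose $\pi$ satisfies (4). For each $x$, let $\nu_x$ be a measure on $\mathcal Y^2$ of mass at most one, with $\nu_x\le C\,\mu_1(\cdot\mid x)\times\mu_2(\cdot\mid x)$. For any $M>0$ and $p\in\{1,2\}$,*
$$\mathbb E_x\int\min\{M,|D_\pi|\}^p\,d\nu_x\le M^p\epsilon_N\Big(1+\frac CK\Big)+s^p\Big(\frac{C\epsilon_N}K\Big)^{p/2}.$$

*Proof.* Let $\mathcal G=\{x:Ke_\pi(x)<1\}$. By (4), $\rho(\mathcal G^c)\le\epsilon_N$, so prompts outside $\mathcal G$ contribute at most $M^p\epsilon_N$. Also by (4),
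$$\mathbb E_x\Big[\mathbf 1_{\mathcal G}\int\psi_\pi\,d\nu_x\Big]\le C\,\mathbb E_x[\mathbf 1_{\mathcal G}\,e_\pi]\le C\epsilon_N/K .$$
At each point, either $\psi_\pi=1$ or $|D_\pi|=s\psi_\pi^{1/2}$. Hence $\min\{M,|D_\pi|\}^p\le M^p\psi_\pi+s^p\psi_\pi^{p/2}$. Integrate this over $\mathcal G$, using Cauchy–Schwarz for the last term when $p=1$. ∎

**Step 3: From residuals to total variation.** Define
$$W(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi^\star,\,y'\sim\mu_2}\min\{1,|D_\pi|\}^p,\qquad S(\pi,\pi')=\mathbb E_{x\sim\rho,\,y'\sim\mu_2}\Big(1-\frac{\pi(y'\mid x)}{\pi'(y'\mid x)}\Big)_+^p .$$

**Lemma 3.** *Every policy $\pi$ with full support satisfies*
$$\mathrm{Err}_p(\pi)\le2S(\pi,\pi^\star)+2W(\pi)\qquad\text{and}\qquad S(\pi^\star,\pi)\le W(\pi).$$

*Proof.* Fix $x$ and suppress it. The function $\phi(u)=(1-e^u)_+$ is 1-Lipschitz and takes values in $[0,1]$. For every $y'$,
$$\mathrm{TV}(\pi,\pi^\star)=\mathbb E_{y\sim\pi^\star}\phi(f_\pi(y))\le\phi(f_\pi(y'))+\mathbb E_{y\sim\pi^\star}\min\{1,|D_\pi(y,y')|\}.$$
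Raise this to the power $p$, apply $(a+b)^p\le2a^p+2b^p$ and Jensen's inequality, and average over $y'$ and $x$. This proves the first claim.

For the second, normalization gives $\mathbb E_{y\sim\pi^\star}e^{f_\pi(y)}=1$. Hence $\pi^\star(y')/\pi(y')=\mathbb E_{y\sim\pi^\star}e^{D_\pi(y,y')}$, and
$$\Big(1-\frac{\pi^\star(y')}{\pi(y')}\Big)_+\le\mathbb E_{y\sim\pi^\star}\phi(D_\pi(y,y'))\le\mathbb E_{y\sim\pi^\star}\min\{1,|D_\pi(y,y')|\}.$$
Raise to the power $p$, apply Jensen's inequality, and average. ∎

**Step 4: The selection rule.** By (2), the summands of $\widehat S$ lie in $[0,B^p]$. For each $\pi\in\mathcal T_t$, apply the first inequality of (3) to $\widehat S(\pi,\pi^\star)$ and the second to $\widehat S(\pi^\star,\pi)$. The total failure probability is now at most $5|\Pi|e^{-d}=\delta$.

Let $W=\max_{\pi\in\mathcal V_t}W(\pi)$. Since $\pi^\star\in\mathcal V_t$, the selection rule and Lemma 3 give
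$$\widehat S(\pi_{t+1},\pi^\star)\le\max_{\pi\in\mathcal V_t}\widehat S(\pi_{t+1},\pi)\le\max_{\pi\in\mathcal V_t}\widehat S(\pi^\star,\pi)\le2W+B^pd/N .$$
Therefore $S(\pi_{t+1},\pi^\star)\le4W+4B^pd/N$. By Lemma 3 again,
$$\mathrm{Err}_p(\pi_{t+1})\le10W+8B^pd/N.\tag{5}$$
By (2), $\min\{1,|D_\pi|\}=\min\{B,|D_\pi|\}$ on $\mathcal T_t$. Apply Lemma 2 with $M=B$ and $\nu=(\pi^\star\mathbf 1\{\pi^\star\le C\mu_1\})\times\mu_2$. The omitted mass is $\mathrm{Unc}(C)$, so
$$W\le B^p\,\mathrm{Unc}(C)+B^p\epsilon_N(1+C/K)+s^p(C\epsilon_N/K)^{p/2}.$$
Substituting into (5) proves the theorem. ∎

**Remark (class-dependent coverage).** Suppose $W(\pi)\le C'\,\mathbb E_{\rho\times\mu_1\times\mu_2}\min\{1,|D_\pi|\}^p$ on $\mathcal T_t$. Then (5) and Lemma 2 with $\nu=\mu_1\times\mu_2$ give
$$\mathrm{Err}_p(\pi_{t+1})\lesssim(1+C')\big[B^pd/N+(s^2d/(NK))^{p/2}\big].$$
Like $\mathfrak C_t$, the coefficient $C'$ can be small when density ratios are large. Its definition involves no sampling from the learned policy.

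### Proof of Theorem 2

**Step 1: The games.** Put
$$w=\frac1{4C},\qquad\zeta_0=\frac{\min\{1,\eta\}}4,\qquad\gamma=(\eta\log C-\zeta_0)_+ .$$
We will choose $\zeta\in(0,\zeta_0]$ and $u\in(0,1/m]$ in Step 3. Each of the prompts $1,\dots,m$ has probability $u$. The remaining probability goes to a prompt where all responses tie. The responses are $a,b,o$, and $\pi_t=(w,w,1-2w)$.

For $v\in\{\pm1\}^m$, the preferences at prompt $j$ are
$$\mathcal P(a\succ b)=\tfrac12,\qquad\mathcal P(a\succ o)=\tfrac12+\gamma+v_j\zeta,\qquad\mathcal P(b\succ o)=\tfrac12+\gamma-v_j\zeta .$$
These are probabilities because $\gamma+\zeta_0\le\frac12$. Direct calculation gives
$$r_t(a)-r_t(o)=\gamma+(1-2w)v_j\zeta,\qquad r_t(b)-r_t(o)=\gamma-(1-2w)v_j\zeta .$$
The target at prompt $j$ is thus proportional to $(ge^{v_j\theta},\,ge^{-v_j\theta},\,1-2w)$, where
$$g=we^{\gamma/\eta}\in\big[\tfrac14e^{-1/4},\tfrac14\big],\qquad\theta=\frac{(1-2w)\zeta}\eta\in\Big[\frac\zeta{2\eta},\frac14\Big].$$
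Let $\Pi$ consist of these $2^m$ targets. Each is at most $\pi_t/w=4C\pi_t$. The two possible targets at a prompt are at total variation distance
$$\frac{2g\sinh\theta}{2g\cosh\theta+1-2w}\ge\frac\theta4\ge\frac\zeta{8\eta}.\tag{6}$$

**Step 2: Testing one sign.** Let $v,v'$ differ only in coordinate $j$. We use the Hellinger affinity $\int\sqrt{dP\,dQ}$, which is multiplicative over independent observations.

A pair at prompt $j$ contains $a$ or $b$ with probability at most $4w=1/C$. Otherwise its label has the same law under $v$ and $v'$. The label means always differ by at most $4\zeta$, so the two label laws have affinity at least $1-h$, where $h=\min\{1,2\zeta^2/\sigma^2\}$. We set $h=1$ when $\sigma=0$.

The affinity of the whole batch is therefore at least $1-Nu\min\{1,Kh/C\}$. Suppose that
$$Nu\min\{1,Kh/C\}\le\tfrac14.\tag{7}$$
Then the two batch laws are within total variation $\sqrt{1-(3/4)^2}<2/3$.

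Given $\hat\pi$, let $\hat v_j$ be the sign whose target is closer to $\hat\pi$ at prompt $j$. Let $H$ count the wrong signs. Under uniform $v$, each sign is wrong with probability at least $\frac12(1-\frac23)$, so $\mathbb EH\ge m/6$ for some $v$. Since $H\le m$, it follows that $\Pr[H\ge m/12]\ge1/11$. On this event, (6) and the triangle inequality give
$$\mathrm{Err}_p(\hat\pi)\ge\frac{mu}{12}\Big(\frac\zeta{16\eta}\Big)^p.\tag{8}$$

**Step 3: Choosing the parameters.** First take $\zeta=\zeta_0$ and $u=\min\{1/m,\ \max\{1,C/K\}/(4N)\}$. Then (7) holds, and the right side of (8) is of order $B^p\min\{1,\frac mN(1+\frac CK)\}$.

If $\sigma>0$, we may instead take $u=1/m$ and $\zeta=\min\{\zeta_0,\ \sigma\sqrt{Cm/(8NK)}\}$. Again (7) holds, and the right side of (8) is of order $\min\{B^p,(\sigma^2Cm/(\eta^2NK))^{p/2}\}$. The better of the two choices proves the Gaussian claim.

For binary feedback, reveal both opponents and both outcomes to the estimator. If $C\le e^{1/(4\eta)}$, all preference probabilities lie in $[\frac14,\frac34]$. Two Bernoulli laws in this range whose means differ by $2\zeta$ have affinity at least $1-4\zeta^2$. Each of the two comparisons involves $a$ or $b$ with probability at most $1/C$. A pair thus has affinity at least $1-8\zeta^2/C$, which is the bound of Step 2 with $\sigma=\frac12$. The rest of the proof is unchanged. ∎

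## B Detailed Proofs for the Full Run

### Proof of Theorem 3

**Step 1: Reusing the prompts.** Lemma 1 is conditional on the past and the prompts. Its conclusion therefore holds at all iterations with probability at least $1-2T|\Pi|e^{-d}$.

At iteration $t$, the function $x\mapsto\min\{1,Ke_\pi(x)\}$ is determined by the triple $(\pi_{t-1},\pi_t,\pi)\in\Pi^3$. It thus belongs to a family of at most $|\Pi|^3$ functions fixed before the prompts are drawn. Apply the first inequality of (3) to every function in this family. With total probability at least $1-\delta$, the bound (4) then holds for $\pi_{t+1}$ at every iteration $t$. We work on this event.

Fix a comparator $\pi\le C\pi_1$. Let $f_t=\log(\pi_{t+1}/\pi^\star_{t+1})$ and $E_t(x)=\eta\langle f_t,\pi_{t+1}-\pi\rangle$, where the inner product is over responses. Then
$$|E_t(x)|\le\eta\,\mathbb E_{y\sim\pi,\,y'\sim\pi_{t+1}}|D_{\pi_{t+1}}(x,y,y')|.$$
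By (2) and $\eta\ge1$, we have $\pi\times\pi_{t+1}\le e^3C\,\pi_1\times\pi_t$. Lemma 2 with $p=1$ and $M=2L/\eta$ gives
$$\mathbb E_x|E_t|\le2L\epsilon_N\Big(1+\frac{e^3C}K\Big)+\sigma\sqrt{\frac{e^3C\epsilon_N}K}.\tag{9}$$

**Step 2: Summing the updates.** Fix a prompt and let $\tau_t=\mathrm{TV}(\pi_{t+1},\pi_t)$. Up to an additive constant, $\eta\log(\pi_{t+1}/\pi_t)=q_t+\eta f_t$. Hence
$$\langle q_t,\pi-\pi_{t+1}\rangle=\eta\big[\mathrm{KL}(\pi\|\pi_t)-\mathrm{KL}(\pi\|\pi_{t+1})-\mathrm{KL}(\pi_{t+1}\|\pi_t)\big]+E_t .$$
Sum over $t$, and use Pinsker's inequality and $\mathrm{KL}(\pi\|\pi_1)\le\log C$:
$$\sum_{t=1}^T\langle q_t,\pi-\pi_{t+1}\rangle\le\eta\log C-2\eta\sum_t\tau_t^2+\sum_tE_t.\tag{10}$$

If $\lambda=0$, then $\langle r_t,\pi_{t+1}-\pi_t\rangle\le\tau_t\le2\eta\tau_t^2+1/(8\eta)$. Adding this to (10) gives
$$\sum_t\langle r_t,\pi-\pi_t\rangle\le\eta\log C+\frac T{8\eta}+\sum_tE_t .$$

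If $\lambda=1$, put $h_t=r_t-r_{t-1}$. Then $h_1=0$ and $\|h_t\|_\infty\le\tau_{t-1}$, with $\tau_0=0$. Since $r_{t+1}=q_t+h_{t+1}-h_t$,
$$\langle r_{t+1},\pi-\pi_{t+1}\rangle=\langle q_t,\pi-\pi_{t+1}\rangle+\big[\langle h_{t+1},\pi-\pi_{t+1}\rangle-\langle h_t,\pi-\pi_t\rangle\big]+\langle h_t,\pi_{t+1}-\pi_t\rangle .$$
The brackets sum to $\langle h_{T+1},\pi-\pi_{T+1}\rangle\le2\tau_T\le1+\tau_T^2$. The last terms sum to at most $\sum_t2\tau_{t-1}\tau_t\le2\sum_t\tau_t^2-\tau_T^2$. By (10) and $\eta\ge1$,
$$\sum_t\langle r_{t+1},\pi-\pi_{t+1}\rangle\le\eta\log C+1+\sum_tE_t .$$

Finally, symmetry gives $\mathbb E_x\langle r_t,\pi-\pi_t\rangle=\mathcal P(\pi\succ\pi_t)-\frac12$. In either case, average over $x$, divide by $T$, and apply (9). The event of Step 1 does not depend on $\pi$ or $C$, so the bound holds for all of them at once. ∎

### Proof of Proposition 4

Use two responses and a uniform $\pi_1$. Give each of $m$ prompts probability $1/(4N)$, and put the remainder on a prompt where the responses tie. At each of the $m$ prompts, one response beats the other with probability one. Its reward exceeds the loser's by $\frac12$ against every policy. For either $\lambda$, the target therefore shifts the log-odds by $\pm1/(2\eta)$.

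Let $\Pi$ consist of the policies that are uniform at the tied prompt and have log-odds in $\{k/(2\eta):k\in\mathbb Z,\ |k|\le6T\}$ at the others. A step inside $\mathcal T_t$ changes each $k$ by at most $6$. Hence all targets up to iteration $T$ lie in $\Pi$.

Choose the winners independently and uniformly. Each of the $m$ prompts is unseen with probability at least $3/4$. In that case, any procedure puts expected mass $\frac12$ on the loser, and always playing the winner gains half of that mass. The expected gap is thus at least $\frac m{4N}\cdot\frac34\cdot\frac14$, and some choice of winners attains this. ∎

### Proof of Proposition 5

Put $\alpha=1/(100\ell)$. On responses $a,b,c$, let $\mathcal P(a\succ c)=\mathcal P(c\succ b)=1$ and $\mathcal P(b\succ a)=\frac12+\alpha$. Writing $\pi_t=(a_t,b_t,c_t)$, we have
$$r_t(b)-r_t(a)=\alpha(1-c_t)-c_t,\qquad r_t(c)-r_t(a)=(1+\alpha)b_t-\tfrac12 .$$
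Use exact updates until the first time $t_0$ with $c_{t_0}\le e^{-\ell}$. From then on, keep $c_t$ fixed and update the ratio $b_t/a_t$ exactly.

**Step 1: Response $c$ becomes rare.** While $t-1\le21\eta\ell$, we have $b_t/a_t\le\frac12e^{0.21}<\frac23$, so $b_t\le0.4$. Each exact update in this period lowers $\log(c_t/a_t)$ by at least $1/(20\eta)$. Hence $t_0-1\le\lceil20\eta\ell\rceil\le21\eta\ell$. Each update lowers $\log(b_t/a_t)$ by at most $1/\eta$, so $\log(b_{t_0}/a_{t_0})\ge-22\ell$.

**Step 2: Response $b$ takes over.** Since $\ell\ge8$, we have $(1+\alpha)e^{-\ell}\le\alpha/2$. From $t_0$ on, each update therefore raises $\log(b_t/a_t)$ by at least $\alpha/(2\eta)$. After $\lceil4600\eta\ell^2\rceil$ further updates this logarithm is at least $\ell$, and from then on $b_t\ge1-2e^{-\ell}\ge0.999$. At most $5000\eta\ell^2\le T/20$ iterates come earlier. Response $c$ thus beats the mixture with probability at least $0.95\cdot0.999>0.94$, which is claim 3.

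**Step 3: The errors are small and unobserved.** Updates before $t_0$ are exact. For $t\ge t_0$, the iterate and its target have the same ratio between $a$ and $b$. Their total variation distance is then the difference of their masses on $c$, which is at most $e^{1/\eta}e^{-\ell}\le3e^{-\ell}$. This is claim 1. The same equality of ratios shows that $\pi_{t+1}$ fits every pair that avoids $c$. A union bound over at most $2NT$ sampled responses gives claim 2. ∎
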